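# Two-Sided Preconditioning for Douglas-Rachford Splitting: Polynomial Condition Numbers in Quasi-Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The linear rate bound for Douglas-Rachford splitting and ADMM is set by a condition number, which diagonal metrics may leave arbitrarily large. We ask how far it can be reduced offline when auxiliary variables are allowed. The answer depends on whether the matrix that brings the parameter in must be the transpose of the matrix that reads the solution out. If it must, there are quadratic programs with $2m$ variables and condition number $\kappa$ for which every $\varepsilon$-accurate reformulation, with a smooth strongly convex term, a separable convex term and $N<2^m$ variables, has condition number at least $\min(\kappa,1/\varepsilon)/(256mN)$. If it need not, the reduction can be exponential. Every nonexpansive, polynomial-time computable solution map on the unit cube is reproduced to accuracy $\varepsilon$, up to a constant offset, by a quadratic program with only nonnegativity constraints. Its condition number and its input and output norms are polynomial in $s$, the bit length of the data plus $\log(1/\varepsilon)$, and it has $s^{O(\log s)}$ variables. For strictly convex quadratic programs with rational data, we also give an exact reformulation of polynomial size with condition number arbitrarily close to one, whose input and output norms may be exponential. The constructions are too large for practical use.

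## I. INTRODUCTION

In model predictive control, estimation and imaging, one often solves

$$
\begin{array}{ll}\text{minimize} & f(x)+g(y)-\theta^Tx\\ \text{subject to} & Ax=y\end{array}\tag{1}
$$

for many values of a parameter $\theta$, while the convex functions $f$, $g$ and the matrix $A$ stay fixed. Douglas-Rachford splitting [2] and the alternating direction method of multipliers (ADMM) [3] suit this setting. When $f$ is quadratic and $g$ is separable, an iteration consists of a product with a fixed matrix and a componentwise operation.

Giselsson and Boyd [1] proved the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ when $f$ is smooth and strongly convex and $A$ is surjective, where $\kappa$ is a condition number; see also [4], [5]. They proposed to minimize $\kappa$ offline over the metric. Two difficulties remain. The metric must be diagonal to keep the proximal step separable, and the best diagonal metric [6] can be poor. Further, many problems violate the assumptions, and for these [1] offers heuristics. Later work gives linear rates whose constants or regions of validity depend on the data [7], [8], or changes the metric online [9], [10].

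In this paper, we ask whether offline work alone can turn a problem into one that satisfies the assumptions of [1] with a moderate condition number. We allow auxiliary variables. The online part may consist only of an affine map applied to $\theta$, the unmodified algorithm with a separable proximal step, and a linear map that recovers $x$.

A change of variables $x=Vu$ brings the parameter in through $V^T$. We call such preconditioning *symmetric*. Theorem 1 shows that it can fail even for rectangular $V$: on an explicit family, reducing the condition number by a large factor at high accuracy costs a nearly proportional number of variables, or exponentially many.

Our main result, Theorem 2, shows that this obstruction disappears when the input and output matrices are chosen independently. Suppose that the solution map is nonexpansive on the unit cube and can be evaluated in polynomial time. Then the condition number can be made polynomial in the bit length of the data and in $\log(1/\varepsilon)$, where $\varepsilon$ is the accuracy. No smoothness or rank assumption is needed. The input and output matrices also have polynomial norms, so the ill-conditioning has not been moved into them. Douglas-Rachford splitting with a fixed metric then needs polynomially many iterations and amplifies errors only polynomially. The price is a quasi-polynomial number of variables.

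Theorem 3 treats strictly convex quadratic programs with arbitrary rational constraint matrices. If exponential input and output norms are accepted, the reformulation can be exact, of polynomial size, and almost perfectly conditioned.

### A. Notation

We use the Euclidean norm for vectors and the spectral norm for matrices. Absolute values and the positive part $z_+=\max(z,0)$ act componentwise, and $\mathbf 1$ is the vector of ones. The conjugate of $\psi$ is $\psi^*$. A function is separable if it is a sum of functions of single coordinates. The unit cube is $\Theta=[-1,1]^p$, and logarithms have base two. All constructed matrices are rational, and running times count bit operations.

## II. LIFTINGS

This section defines the reformulations that we construct and records how the algorithm behaves on them.

**Definition 1 (Liftings):** A *lifting* of dimension $N$ and condition number at most $\hat\kappa$ is a tuple $(Q,U,b,V)$, where $Q\in\mathbb R^{N\times N}$ is symmetric and $I\preceq Q\preceq\hat\kappa I$. It *realizes* the map $\theta\mapsto Vu^\star(\theta)$, where

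$$
u^\star(\theta)=\operatorname*{argmin}_{u\ge0}\ \tfrac12u^TQu-(U\theta+b)^Tu.\tag{2}
$$

Problem (2) satisfies the assumptions of [1]. With the parameters recommended there, namely step size $\gamma=\hat\kappa^{-1/2}$ and full (Peaceman-Rachford) relaxation, the algorithm reads

$$
u^k=(I+\gamma Q)^{-1}\big(z^k+\gamma(U\theta+b)\big),\qquad z^{k+1}=|2u^k-z^k|+e^k.\tag{3}
$$

We have included an error term $e^k$. The next statement is the rate of [1] in this special case.

**Proposition 1:** Suppose that $z^0=0$ and $\|e^k\|\le\tau$ for all $k$. With $\delta=(\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1)$,

$$
\|Vu^k-Vu^\star(\theta)\|\le\|V\|\big(\delta^k\|U\theta+b\|+\sqrt{\hat\kappa}\,\tau\big).
$$

*Proof.* The matrix $2(I+\gamma Q)^{-1}-I$ has norm at most $\delta=(1-\gamma)/(1+\gamma)$, so the error-free iteration is a $\delta$-contraction. Let $c=U\theta+b$. By complementarity, the fixed point is $\bar z=u^\star+\gamma(Qu^\star-c)$. The error-free step from zero has length at most $2\gamma\|c\|/(1+\gamma)=(1-\delta)\|c\|$, so $\|\bar z\|\le\|c\|$. Hence

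$$
\|u^k-u^\star\|\le\|z^k-\bar z\|\le\delta^k\|c\|+\tau/(1-\delta),
$$

and $1/(1-\delta)\le\sqrt{\hat\kappa}$. □

## III. NETWORK OPERATORS

We now introduce operators that are easy to combine and that can be converted into liftings.

**Definition 2 (Networks):** An *activation* is a map with components $\phi(z)_i=(z_i)_++\varsigma_i(-z_i)_+$, where $\varsigma_i\in\{-1,0,1\}$. Each component is thus the identity, the positive part or the absolute value. A *$\rho$-network*, with $0<\rho<1$, is an equation

$$
z=W\phi(z)+U_0\theta+b_0,\qquad\|W\|\le\rho,
$$

together with an output $V_0\phi(z)$.

The equation has a unique solution, since $\phi$ is nonexpansive. The matrix $W$ need not be symmetric, but the solution still comes from a convex minimization problem.

**Proposition 2:** The output of a $\rho$-network with $z\in\mathbb R^{N_0}$ is realized by a lifting of dimension $2N_0$ with

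$$
\hat\kappa=\Big(\frac{1+3\rho}{1-\rho}\Big)^2,\quad\|U\|\le\frac{3\|U_0\|}{(1-\rho)^2},\quad\|b\|\le\frac{3\|b_0\|}{(1-\rho)^2},\quad\|V\|\le\sqrt2\|V_0\|.
$$

*Proof.* For $u=(u',u'')$, let $Zu=u'-u''$ and $Yu=u'+\operatorname{diag}(\varsigma)u''$. Put $G=Z-WY$ and

$$
E(u)=\|Gu-U_0\theta-b_0\|^2+2(1-\rho)\sum_i(1+\rho\varsigma_i)u_i'u_i''.
$$

On the orthant, $E\ge0$. Equality holds exactly when $u=(z_+,(-z)_+)$ and $z$ solves the network equation.

Let $u^TQ_0u$ be the quadratic part of $E$. Young's inequality gives

$$
(1-\rho)\big(\|Zu\|^2-\rho\|Yu\|^2\big)\le\|Gu\|^2\le(1+\rho)\big(\|Zu\|^2+\rho\|Yu\|^2\big).
$$

Add the second term of $E$. On the left, the products $u_i'u_i''$ cancel, which gives $Q_0\succeq(1-\rho)^2I$. On the right, they have coefficients $-4\rho(1-\varsigma_i)$, which gives

$$
Q_0\preceq\big((1+\rho)^2+4\rho\big)I\preceq(1+3\rho)^2I.
$$

Take $(Q,U,b)=(1-\rho)^{-2}(Q_0,G^TU_0,G^Tb_0)$ and $V=V_0Y$. The norm bounds follow from $\|Y\|\le\sqrt2$ and $\|G\|\le3$. □

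**Definition 3 (Cascades):** A *cascade* is a map $F(\theta)=\lambda y_D$, where $\lambda\ge1$, $y_0=\theta$, and

$$
y_k=\phi_k(W_ky_{k-1}+b_k),\qquad k=1,\dots,D,\tag{4}
$$

with activations $\phi_k$ and $\|W_k\|\le1$. Its *cost* is $\max(D,\lambda,\max_k\|b_k\|)$. Its *size* is the total dimension of $y_1,\dots,y_D$.

**Proposition 3:** The following hold.

(i) If (4) has $\|W_k\|\le\lambda_k$ with $\lambda_k\ge1$, then $\theta\mapsto y_D$ is a cascade with $\lambda=\prod_k\lambda_k$ and no larger offsets.

(ii) If $F$ is a cascade and $0<\mu\le1$, then $\mu F(\cdot/\mu)$ is a cascade of the same size and no larger cost.

(iii) Compositions of a bounded number of cascades, and stacks $(F_1,\dots,F_r)$ of cascades, are cascades. The cost is polynomial in the number of cascades and their largest cost. The same holds for the size.

(iv) A cascade of cost $\Gamma$ and size $N_0$ is realized by a lifting of dimension $2N_0$ with $\hat\kappa\le16(\Gamma+1)^2$ and with $\|U\|,\|b\|,\|V\|$ polynomial in $\Gamma$.

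*Proof.* Activations are positively homogeneous. For (i), divide $y_k$ by $\lambda_1\cdots\lambda_k$. For (ii), multiply all offsets by $\mu$.

For a composition, absorb each output factor into the next matrix and use (i). For a stack, pad with identity layers and use block-diagonal matrices. Only the first layer, of norm at most $\sqrt r$, and the final scaling by the output factors can have norm above one. Thus (i) applies again.

For (iv), let $\rho=D/(D+1)$ and $z_k=\rho^k(W_ky_{k-1}+b_k)$. Then $z_k=\rho W_k\phi_{k-1}(z_{k-1})+\rho^kb_k$ for $k\ge2$. This is a $\rho$-network with $\|U_0\|\le1$, $\|b_0\|\le\Gamma^{3/2}$ and $\|V_0\|=\lambda\rho^{-D}\le3\Gamma$. Apply Proposition 2. □

A Boolean circuit can be turned into a cascade gate by gate, but the cost may then be exponential in its depth. The next result avoids this loss by storing the wire values in an error-correcting code.

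**Proposition 4:** Given a Boolean circuit with $s\ge2$ inputs and NAND gates in total, and one output, one can construct in time $s^{O(\log s)}$ a cascade of cost $s^{O(1)}$ and size $s^{O(\log s)}$ that agrees with the circuit on all $0/1$ inputs.

The proof is given in Appendix A.

## IV. SYMMETRIC PRECONDITIONING

In this section, we bound what changes of variables can achieve.

**Definition 4 (Symmetric reformulations):** A *symmetric reformulation* of dimension $N$ and condition number $\hat\kappa$ is a problem

$$
\text{minimize}\quad\hat f(u)+\hat g(u)-\theta^TVu,\tag{5}
$$

where $\hat f:\mathbb R^N\to\mathbb R$ is $1$-strongly convex and $\hat\kappa$-smooth, and $\hat g$ is proper, closed, convex and separable. Its output is $Vu^\star(\theta)+x_0$, where $u^\star(\theta)$ is the minimizer and $x_0$ is fixed.

The normalization of $\hat f$ is obtained by scaling $u$. Diagonal preconditioning is the case of a square diagonal $V$.

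The definition also covers the ADMM form $\hat f(w)+\hat g(\hat Aw)-\theta^TVw$, with $\hat A$ surjective and $\hat f$ $\sigma$-strongly convex and $\beta$-smooth. To see this, let the columns of $Z$ be an orthonormal basis of $\ker\hat A$, and use the variables $u=(\hat Aw,\|\hat A\|Z^Tw)$. The resulting condition number is at most $(\beta/\sigma)\|\hat A\|^2/\sigma_{\min}(\hat A)^2$, which is the quantity in the ADMM rate of [1].

Consider the problem with variable $x=(x^0,x^1)\in\mathbb R^m\times\mathbb R^m$, $m\ge2$, given by

$$
\operatorname*{minimize}_{x\ge0}\quad\tfrac12\|x\|^2+\tfrac\omega2\|\Pi(x^0+x^1)\|^2-\theta^Tx,\tag{6}
$$

where $\Pi=I-\mathbf1\mathbf1^T/m$ and $\omega\ge0$. Its Hessian has condition number $\kappa=1+2\omega$.

**Theorem 1:** Suppose that the output of a symmetric reformulation is within $\varepsilon\ge0$ of the solution of (6) for all $\theta\in[-1,1]^{2m}$. Then

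$$
N\ge2^m\qquad\text{or}\qquad N\hat\kappa\ge\frac1{128\,m\,(\varepsilon+1/\kappa)}.
$$

*Proof.* Suppose that the second inequality fails. We show that each $a\in\{0,1\}^m$ requires its own column of $V$.

Call the coordinates $x_i^{a_i}$ selected. Let $\theta^a$ equal $1/2$ on these coordinates and $-1/2$ on the others. Let $c_a$ be the normalized indicator vector of the selected coordinates. Let $J_a$ equal $\mathbf1\mathbf1^T/m+\Pi/(1+\omega)$ on the selected coordinates and zero elsewhere.

For $\|w\|\le1/4$, the solution of (6) at $\theta^a+w$ is $(\theta^a)_++J_aw$. Indeed, at this point the selected coordinates are positive and have zero partial derivatives, while the other partial derivatives are at least $1/2-2\|w\|\ge0$. Note that $c_a^TJ_ac_a=1$, and that $w^TJ_aw\le2\|w\|^2/\kappa$ for $w\perp c_a$.

Let $-\Psi(\theta)$ be the optimal value of (5), so that $\nabla\Psi=Vu^\star$. Define

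$$
\mathcal D(w)=\Psi(\theta^a+w)-\Psi(\theta^a)-w^T\nabla\Psi(\theta^a).
$$

Integrating the accuracy assumption gives

$$
|\mathcal D(w)-\tfrac12w^TJ_aw|\le2\varepsilon\|w\|,\qquad\|w\|\le1/4.\tag{7}
$$

Put $\bar u=u^\star(\theta^a)$ and $\bar s=V^T\theta^a-\nabla\hat f(\bar u)\in\partial\hat g(\bar u)$, and let

$$
\psi_j(t)=\hat g_j(\bar u_j+t)-\hat g_j(\bar u_j)-\bar s_jt+t^2/2.
$$

At $\bar u+d$, the objective of (5) exceeds its minimum by an amount between $\sum_j\psi_j(d_j)$ and $\hat\kappa\sum_j\psi_j(d_j)$. Taking conjugates, with $v_j$ the columns of $V$, gives

$$
\sum_j\hat\kappa\,\psi_j^*(v_j^Tw/\hat\kappa)\le\mathcal D(w)\le\sum_j\psi_j^*(v_j^Tw).\tag{8}
$$

Each $\psi_j^*$ is convex, nonnegative and zero at the origin. It is therefore nondecreasing in $|t|$ on each half-line.

Let $h=1/(8\hat\kappa\sqrt m)$. Our supposition gives $\varepsilon\le h/8$, so $\mathcal D(hc_a)\ge h^2/4$ by (7). By (8), some index $j$ satisfies $\psi_j^*(hv_j^Tc_a)\ge h^2/(4N)$. On the other hand, for $w\perp c_a$ with $\|w\|=1/4$,

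$$
\psi_j^*(v_j^Tw/\hat\kappa)\le\frac{\varepsilon+1/\kappa}{2\hat\kappa}<\frac{h^2}{4N}.
$$

Applying this to $\pm w$ gives $|v_j^Tw|<\hat\kappa h|v_j^Tc_a|$. Thus $v_j\neq0$, and the lines spanned by $v_j$ and $c_a$ make an angle below $4\hat\kappa h=1/(2\sqrt m)$.

For $a\ne a'$, we have $0\le c_a^Tc_{a'}\le1-1/m$, so the corresponding lines make an angle of at least $\sqrt{2/m}$. Hence different $a$ give different $j$, and $N\ge2^m$. □

*Remark 1:* Theorem 1 concerns the condition number, and hence the rate bound of [1]. It is not a lower bound on the iteration count of every run.

## V. TWO-SIDED PRECONDITIONING

We now drop the requirement $U=V^T$. We consider a class of problems, each described by a bit string and having a solution map $S:\Theta\to\mathbb R^n$. The length of the string is $L\ge\max(p,n)$.

**Assumption 1:**

(i) The map $S$ is nonexpansive, and $\|S(0)\|\le1$.

(ii) There is an algorithm that, given the description, a rational $\theta\in\Theta$ and an integer $B$, computes $S(\theta)$ to accuracy $2^{-B}$ in time polynomial in $L$, $B$ and the bit length of $\theta$.

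For a feasible problem (1) with closed convex $f$ and $g$, the map $S$ is nonexpansive whenever $f(x)+g(Ax)$ is $1$-strongly convex. The bound on $S(0)$ is arranged by subtracting an approximation of $S(0)$. A map with Lipschitz constant $\ell$ is handled through $S/\ell$, which multiplies $V$ and the error by $\ell$. Item (ii) holds for rational strictly convex quadratic programs [11], and for strongly convex problems that meet the usual requirements of the ellipsoid method [12].

**Theorem 2:** Suppose that Assumption 1 holds, let $0<\varepsilon\le1/2$, and put $s=L+\lceil\log(1/\varepsilon)\rceil$. One can construct, in time $s^{O(\log s)}$, a lifting of dimension $s^{O(\log s)}$ such that

$$
\hat\kappa,\ \|U\|,\ \|b\|,\ \|V\|\le s^{O(1)}\qquad\text{and}\qquad\sup_{\theta\in\Theta}\|Vu^\star(\theta)-S(\theta)\|\le\varepsilon.
$$

The implied constants depend only on the algorithm in Assumption 1. The matrices $Q,U,V$ depend only on this algorithm and on $p,n,L,\varepsilon$. The description of the problem enters only through $b$.

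*Proof.* We construct a cascade whose inputs are $\theta$ and the description bits. Reading the $j$th digit of $\theta$ as a $0/1$ value would require a cost of order $2^j$. We therefore write $S$ as a sum of increments of order $2^{-j}$, and compute the $j$th increment from digits stored as $0$ or $2^{-j}$.

Let $B=\lceil\log((2p+n)/\varepsilon)\rceil$ and $R=2pB+1$. Let $\hat S$ be the output of the algorithm, computed and rounded so that each coordinate is a multiple of $2^{-B}$ within $2^{-B}$ of that of $S$.

*Digits.* For each integer $r$ with $|r|\le pB$, put $\xi=\theta/2+(r/R)\mathbf1\in\Theta$ and

$$
a^0=\xi,\qquad a^j=|a^{j-1}|-2^{-j}\mathbf1.
$$

Each $a^j$ with $j\le B$ is a cascade in $\theta$ of polynomial cost, and $\|a^j\|_\infty\le2^{-j}$. Let $\chi^j\in\{\pm1\}^p$ hold the signs of $a^j$. With componentwise products, induction gives

$$
\xi=\xi^j+\chi^0\cdots\chi^{j-1}a^j,\qquad\xi^j=\sum_{l=1}^j2^{-l}\chi^0\cdots\chi^{l-1}\in2^{-j}\mathbb Z^p.\tag{9}
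$$

Call $r$ *good* if $\operatorname{dist}(2^j\xi_i,\mathbb Z)\ge1/(2R)$ for all $i$ and all $0\le j<B$. Since $R$ is odd, $2^jr/R$ runs once through the multiples of $1/R$ modulo one. Each pair $(i,j)$ therefore excludes at most one $r$. Hence, for every $\theta$, more than half of the $R$ values of $r$ are good.

For good $r$ and $l<j\le B$, (9) gives $R|a_i^l|\ge2^{-l-1}\ge2^{-j}$. Consequently,

$$
(Ra_i^l)_+-(Ra_i^l-2^{-j})_+=2^{-j}\,\frac{1+\chi_i^l}2.\tag{10}
$$

*Increments.* Let $\theta^j$ be the projection of $2\xi^j-(2r/R)\mathbf1$ onto $\Theta$. Both $\|\theta^j-\theta\|$ and, for $j\ge1$, $\|\theta^j-\theta^{j-1}\|$ are at most $2\sqrt p\,2^{-j}$. Define

$$
\Delta^0=\hat S(\theta^0),\qquad\Delta^j=\hat S(\theta^j)-\hat S(\theta^{j-1}),\quad1\le j\le B.
$$

Assumption 1(i) gives $\|\Delta^j\|_\infty\le4p\,2^{-j}$. Thus $2^j\Delta_i^j+4p$ lies in $[0,8p]$ and has binary digits $\beta_{ijl}$ with $-B\le l\le\log(8p)$. This means that

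$$
\Delta_i^j=\sum_l2^l\,(2^{-j}\beta_{ijl})-4p\,2^{-j}.\tag{11}
$$

By Assumption 1(ii), each $\beta_{ijl}$ is computed from $\chi^0,\dots,\chi^{j-1}$ and the description bits by a circuit that can be built in polynomial time. Apply Proposition 4, and then Proposition 3(ii) with $\mu=2^{-j}$. We obtain a cascade of polynomial cost that maps the quantities (10), together with the description bits times $2^{-j}$, to $2^{-j}\beta_{ijl}$.

Summing (11) over $j$ is an affine map with polynomially bounded coefficients. For good $r$ it returns $\hat S(\theta^B)$, and each coordinate of this vector is within $(2\sqrt p+1)2^{-B}$ of that of $S(\theta)$.

*Median.* We take the median over $r$ of each coordinate. Odd-even transposition sorting [13] uses $R$ rounds of disjoint comparisons. Choose a rational $c$ with $1\le c\sqrt2\le1+1/R$. A comparison of $t$ and $t'$ is carried out by

$$
(y,y')=(c(t+t'),\,c|t-t'|),\qquad(\max,\min)=\tfrac1{2c}(y+y',\,y-y').
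$$

The two matrices have norms at most $1+1/R$ and $1$. By Proposition 3(i), sorting is a cascade with $\lambda\le3$.

Since most $r$ are good, each median is within $(2\sqrt p+1)2^{-B}\le\varepsilon$ of the corresponding coordinate of $S(\theta)$. Carrying out the construction with $\varepsilon/n$ in place of $\varepsilon$ gives Euclidean error at most $\varepsilon$, and still $B=O(s)$.

*Assembly.* The map has five stages: the vectors $a^j$, the thresholds (10), the circuits, the sums (11), and the medians. Each stage is a stack of polynomially many cascades of polynomial cost. By Proposition 3(iii), the whole map has cost $s^{O(1)}$ and size $s^{O(\log s)}$. Proposition 3(iv) converts it into a lifting. Finally, we fix the description bits and absorb their contribution into $b$, which keeps $\|b\|$ polynomial. All entries have polynomial bit length, so the construction takes time $s^{O(\log s)}$. □

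Combining this with Proposition 1 gives the following.

**Corollary 1:** Under the assumptions of Theorem 2, run (3) from $z^0=0$ with $\|e^k\|\le\tau$. There is $k_0\le s^{O(1)}$ such that

$$
\|Vu^k-S(\theta)\|\le2\varepsilon+s^{O(1)}\tau\qquad\text{for all }\theta\in\Theta,\ k\ge k_0.
$$

### A. Exact liftings for quadratic programs

Consider the problem

$$
\text{minimize}\quad\tfrac12x^THx-c^Tx\qquad\text{subject to}\quad Ax\le h,\tag{12}
$$

with parameter $\theta=(c,h)$ and solution $S(\theta)$. The matrices $H\succ0$ and $A$ are rational, with total bit length $L$. No rank condition is placed on $A$.

**Theorem 3:** Let $0<\eta\le1$ and $s=L+\lceil\log(1/\eta)\rceil$. One can construct in time $s^{O(1)}$ a lifting with $b=0$ and

$$
N\le s^{O(1)},\qquad\hat\kappa\le1+\eta,\qquad\|U\|,\|V\|\le2^{s^{O(1)}},
$$

such that $Vu^\star(\theta)=S(\theta)$ for every real $\theta$ for which (12) is feasible.

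The proof is given in Appendix B. By Proposition 1, the error-free iteration (3) then satisfies

$$
\|Vu^k-S(\theta)\|\le2^{s^{O(1)}}(\eta/4)^k\|\theta\|.
$$

This is a global linear rate that holds uniformly in the parameter, and the leading constant costs polynomially many iterations. Unlike in Corollary 1, errors may be amplified exponentially.

### B. Comparison to other methods

The diagonal preconditioners of [1], [4], [6] are symmetric, so Theorem 1 limits the condition numbers that they can attain on (6). The results in [7], [8] analyze the given formulation, and those in [9], [10] let the metric vary. Theorems 2 and 3 keep one matrix and one step size for all parameters and iterations.

Continuous piecewise affine maps are known to be linear images of solutions to parametric convex programs [14]. In [15], the solution of (12) is written as a small implicit network whose weight matrix is built from $AH^{-1}A^T$ and inherits its conditioning. Implicit networks are evaluated by Peaceman-Rachford splitting in [16]. These representations do not bound the conditioning by a polynomial in the length of the data.

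The work closest to Theorem 3 is [17]. It converts Boolean circuits for linear optimization into polynomial-size circuits that are exact on real inputs, and reports a related theorem for homogeneous piecewise linear functions with integer coefficients. The feedforward part of Appendix B is a result of this kind, and we claim no novelty for it. What we add is a weak feedback loop for denominators that vary with the active set, and the conversion to a Hessian close to the identity. The gap between Theorems 1 and 2 is similar in spirit to the distinction between extended and virtual extended formulations in [18].

Several ingredients of Theorem 2 are also known. Efficiently computable Lipschitz functions are related to networks through circuits in [19]. Folding appears in [20], medians of shifted approximations in [21], and sorting in norm-constrained networks in [22]. Appendix A adapts the reduction of claims about low-degree polynomials used in interactive proofs [23], [24], [25]. Related proof systems are used in [26] to show that linear programming remains hard after preprocessing. To our knowledge, the new point in Theorem 2 is the simultaneous polynomial bound on the condition number and on all norms, with only polylogarithmic dependence on the accuracy.

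## VI. EXAMPLES

First, take (6) with $\kappa=2^m$ and $\varepsilon=2^{-m}$. By Theorem 1, every symmetric reformulation has $N\hat\kappa\ge2^m/(256m)$. Assumption 1 holds with $L$ polynomial in $m$. Theorem 2 therefore gives a lifting with $N=m^{O(\log m)}$ and with polynomial condition number and norms. At that dimension, every symmetric reformulation has condition number at least $2^{m-O(\log^2m)}$.

Second, consider linear model predictive control with rational data, a convex quadratic cost with positive definite input weight, and polyhedral constraints. Eliminating the states gives (12), with $\theta$ affine in the current state. There are typically more constraints than variables, so $A$ is not surjective and the rate of [1] does not apply. Theorem 3 gives a linear rate for every feasible state. If only the inputs are constrained, the state enters through $c$ alone. After scaling so that $H\succeq I$ and normalizing the parameter range, Theorem 2 then applies on any bounded set of states.

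## VII. CONCLUSIONS

Symmetric preconditioning cannot always remove ill-conditioning, even with subexponentially many auxiliary variables. With independent input and output matrices, every problem that satisfies Assumption 1 has an approximate reformulation with polynomial condition number and norms, in quasi-polynomial dimension. Rational strictly convex quadratic programs also have exact reformulations in polynomial dimension, with possibly exponential norms.

Both constructions encode a polynomial-time solver in the lifted problem, so they are not faster than that solver. We do not know whether polynomial dimension, condition number and norms can be achieved together.

## APPENDIX A
## PROOF OF PROPOSITION 4

We construct a linear system for which every nonnegative approximate solution reveals the output of the circuit. We then solve this system by projected gradient steps.

*Encoding.* Let $y$ be the $0/1$ input. Let $a_1,\dots,a_s$ be the wire values in topological order, with $a_t=y_t$ for input wires and with output $a_s$. Choose an even $m$ with $s\le2^m<4s$, put $K=s(m+1)$, and choose a prime $q$ with $K<q\le2K$. Let $\mathbb F$ be the field with $q$ elements, and let $\mathbb E_z$ denote the average over $z\in\mathbb F^m$.

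Assign distinct points of $\{0,1\}^m$ to the wires. Let $L_t$ be the multilinear polynomial that is one at the point of wire $t$ and zero on the rest of $\{0,1\}^m$. Put $P_t=\sum_{i\le t}a_iL_i$, with $P_0=0$. For a gate $t$, let $w',w''$ be the points of its two operands. For an input wire, let both be its own point.

*Layers.* There are $K$ layers. For $t=1,\dots,s$ in turn, they are $(t,m),(t,m-1),\dots,(t,0)$. Each layer has a set of labels, a *true* label for each $z\in\mathbb F^m$, and two maps $\mathrm{in}$ and $\mathrm{out}$ that send $z$ and a label to $\mathbb F^3$. Only the true labels depend on $y$.

In layer $(t,l)$ with $l\ge1$, a label is a triple $\pi$ of affine maps $\mathbb F\to\mathbb F$. The true label at $z$ is

$$
\begin{aligned}
\pi_0(\tau)&=P_{t-1}(z_1,\dots,z_{l-1},\tau,z_{l+1},\dots,z_m),\\
\pi_1(\tau)&=P_{t-1}(z_1,\dots,z_{l-1},\tau,w'_{l+1},\dots,w'_m),\\
\pi_2(\tau)&=P_{t-1}(z_1,\dots,z_{l-1},\tau,w''_{l+1},\dots,w''_m).
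\end{aligned}
$$

It does not depend on $z_l$. For any label, we set

$$
\mathrm{in}=(\pi_0(z_l),\pi_1(z_l),\pi_2(z_l)),\qquad\mathrm{out}=(\pi_0(z_l),\pi_1(w'_l),\pi_2(w''_l)).
$$

In layer $(t,0)$, a label is $(c_0,c_1,c_2,\beta)\in\mathbb F\times\{0,1\}^3$, where we require $\beta=\mathrm{NAND}(c_1,c_2)$ if $t$ is a gate. The true label is $(P_{t-1}(z),P_{t-1}(w'),P_{t-1}(w''),a_t)$, and

$$
\mathrm{in}=(c_0,c_1,c_2),\qquad\mathrm{out}=(c_0+\beta L_t(z))\,(1,1,1).
$$

Number the layers $k=1,\dots,K$. Add a layer $0$ with a single label, which is true and has $\mathrm{out}=0$. Substitution shows that, on true labels, $\mathrm{in}_k=\mathrm{out}_{k-1}$ for every $z$. Each layer has at most $q^6$ labels.

*The linear system.* Introduce variables $x_k(z,\pi)\ge0$ for $k\ge1$. In a layer $(t,l)$ with $l\ge1$, let $\bar x_k$ be the average of $x_k$ over $z_l$. In a layer $(t,0)$, let $\bar x_k=x_k$. Put $\bar x_0=1$. For all $k\ge1$, all $z$ and all $c\in\mathbb F^3$, we impose

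$$
\sum_{\pi:\ \mathrm{in}_k(z,\pi)=c}\bar x_k(z,\pi)=\sum_{\pi:\ \mathrm{out}_{k-1}(z,\pi)=c}\bar x_{k-1}(z,\pi).\tag{13}
$$

In the layer $k=(t,0)$ of each input wire, we also impose

$$
\mathbb E_z\sum_{\pi:\ \beta=1}x_k(z,\pi)=y_t,\qquad\mathbb E_z\sum_{\pi:\ \beta=0}x_k(z,\pi)=1-y_t.\tag{14}
$$

Write these equations as $Mx=h_0+Cy$. Measure variables and residuals in the $\ell_2$ norm that averages over $z$ and sums over all other indices. This norm becomes Euclidean after the coordinates indexed by $z$ are scaled by the rational number $q^{-m/2}$, and we work in the scaled coordinates below.

Averaging is nonexpansive, and summing over the classes of a partition of the labels has norm at most $q^3$. Hence $\|M\|\le3q^3$. Further, $\|C\|\le\sqrt2$ and $\|h_0\|\le\sqrt{s+1}$. The indicator of the true labels is a nonnegative solution $x^\star$ with $\|x^\star\|^2=K$.

*Error propagation.* Fix any $x\ge0$. Let $\nu_k$ be the sum over $c$ of the absolute residuals in (13), averaged over $z$, plus the absolute residuals in (14) when these are present. Let $\nu=\sum_k\nu_k$. By the Cauchy-Schwarz inequality,

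$$
\nu\le\sqrt{Kq^3+2s}\,\|Mx-h_0-Cy\|\le q^2\|Mx-h_0-Cy\|.
$$

Let $e_k$ be the mass that $\bar x_k$ puts on false labels, averaged over $z$, so that $e_0=0$. We claim that

$$
(1-1/q)\,e_k\le e_{k-1}+\nu_k.\tag{15}
$$

Sum (13) over all $c$ other than the true value. This bounds the mass of labels with a wrong $\mathrm{in}_k$ by $e_{k-1}$ plus the residual of (13). There are three cases.

- In a layer $(t,l)$ with $l\ge1$, neither $\bar x_k$ nor the true label depends on $z_l$. Two distinct triples of affine maps agree for at most one value of $z_l$. The mass with a wrong $\mathrm{in}_k$ is therefore at least $(1-1/q)e_k$.
- In the layer $(t,0)$ of a gate, every false label has a wrong $\mathrm{in}_k$.
- In the layer $(t,0)$ of an input, a false label has a wrong $\mathrm{in}_k$ or a wrong $\beta$. The mass with a wrong $\beta$ is one of the residuals in (14).

This proves (15). Since $q>K$, it follows that $e_K\le(1-1/q)^{-K}\nu\le3\nu$. Summing (13) over all $c$ shows that the total mass of layer $K$ is within $\nu$ of one. Therefore the functional $\ell(x)=\mathbb E_z\sum_{\pi:\,\beta=1}x_K(z,\pi)$, whose norm is at most $q^3$, satisfies

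$$
|\ell(x)-a_s|\le4\nu\le4q^2\|Mx-h_0-Cy\|.\tag{16}
$$

*The cascade.* Let $\Lambda=9q^6$ and $x^0=0$, and iterate

$$
x^{i+1}=\big(x^i-\Lambda^{-1}M^T(Mx^i-h_0-Cy)\big)_+.
$$

For a convex $\Lambda$-smooth objective, $T$ projected gradient steps of length $1/\Lambda$ leave an objective gap of at most $\Lambda\|x^0-x^\star\|^2/(2T)$ [27, Theorem 3.1]. Hence the last iterate $\hat x$ satisfies $\|M\hat x-h_0-Cy\|^2\le9q^7/T$. With $T=2304q^{11}$, (16) gives $|\ell(\hat x)-a_s|\le1/4$, and so

$$
a_s=(2\ell(\hat x)-\tfrac12)_+-(2\ell(\hat x)-\tfrac32)_+.
$$

Use $(x^i,Ty)$ as the state in (4), with identity activations on the second block. The matrix of a step has diagonal blocks $I-M^TM/\Lambda$ and $I$, and an off-diagonal block $M^TC/(\Lambda T)$. Its norm is at most $1+1/T$, so the product of the $T$ norms is at most $3$. The first and last layers, and all offsets, have norms polynomial in $q$.

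By Proposition 3(i), the cost is $q^{O(1)}=s^{O(1)}$. The size is $O(TKq^{m+6})=s^{O(\log s)}$, and the matrices can be written down in time polynomial in the size. □

## APPENDIX B
## PROOF OF THEOREM 3

Let $p$ be the dimension of $\theta$, and let $\rho$ be a power of two in $(\eta/32,\eta/16]$. Then $((1+3\rho)/(1-\rho))^2\le1+\eta$. By Proposition 2, it suffices to construct in polynomial time a $\rho$-network with $b_0=0$ that outputs $S(\theta)$.

*Linear pieces.* Fix a feasible $\theta$. There is an optimal multiplier supported on a set $I$ of linearly independent active rows, and

$$
\lambda_I=(A_IH^{-1}A_I^T)^{-1}(A_IH^{-1}c-h_I),\qquad x=H^{-1}(c-A_I^T\lambda_I).
$$

These formulas give the solution on the whole cone $\mathcal C$ of parameters for which $\lambda_I\ge0$ and $Ax\le h$. Thus $\theta\in\mathcal C$, and $S$ agrees on $\mathcal C$ with a linear map $J$. By Cramer's rule, $\mathcal C$ is defined by inequalities $\ell^T\theta\ge0$ with integer $\ell$ and $\|\ell\|_1\le\Lambda$. Here $\Lambda=2^{L^{O(1)}}$ can be fixed in advance.

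*Decomposition.* We use the decomposition of Frank and Tardos [28]. Put $\Omega=2^{p^2}(4\Lambda)^p$. Given a rational $\alpha\in\mathbb R^p$, one can find in polynomial time an integer $1\le d\le\Omega$ and $v\in\mathbb Z^p$ with $\|d\alpha-v\|_\infty\le1/(4\Lambda)$ [29, Proposition 1.39].

Let $\theta_1=\theta$ and $t_j=\|\theta_j\|_\infty$. While $t_j>0$, apply this result to some $\alpha$ within $1/(4\Lambda\Omega)$ of $\theta_j/t_j$ in the maximum norm, and put

$$
\theta_{j+1}=d_j\theta_j-t_jv_j,\qquad\text{so that}\qquad t_{j+1}\le t_j/(2\Lambda).\tag{17}
$$

Then $\|v_j\|_\infty\le\Omega$. Every coordinate at which $\theta_j/t_j$ is $0$ or $\pm1$ vanishes in $\theta_{j+1}$. The process therefore stops after at most $p$ steps, and $\theta=\sum_jt_jv_j/(d_1\cdots d_j)$.

Let $\ell$ define an inequality of $\mathcal C$. If some $\ell^Tv_j$ is nonzero, then by (17) the first such integer has the sign of $\ell^T\theta$, and is thus positive. Put $w_0=0$ and $w_j=2\Lambda\Omega w_{j-1}+v_j$. Since $|\ell^Tv_j|\le\Lambda\Omega$, every $w_j$ lies in $\mathcal C$. Hence $Jv_j=S(w_j)-2\Lambda\Omega S(w_{j-1})$, and

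$$
S(\theta)=\sum_jt_jr_j,\qquad r_j=\frac{S(w_j)-2\Lambda\Omega S(w_{j-1})}{d_1\cdots d_j}.\tag{18}
$$

Rational convex quadratic programs can be solved exactly in polynomial time [11]. So $r_j$ is computable in polynomial time from the first $j$ approximations $\alpha$.

*Bits.* Maxima and minima, and hence the $t_j$, can be expressed by activations. In stage $j$, write $t=t_j$ and store each bit as a number $\beta\in\{0,t\}$. A NAND gate is $t-(\beta+\beta'-t)_+$. A bit from an earlier stage is brought to the present scale by $\min(\beta,t)$. For $|y|\le2t$, the product of $y$ and a bit is

$$
(y-2(t-\beta))_+-(-y-2(t-\beta))_+.\tag{19}
$$

We can thus evaluate circuits, and multiply such a $y$ by integers given in binary. In particular, we can form (17). If $t_j=0$, all signals of this and later stages vanish, so we always include $p$ stages.

To obtain $\alpha$, choose $B$ with $2^{-B}\le1/(8\Lambda\Omega)$ and a threshold $0<\mu\le2^{-B}$. For a coordinate $y$ of $\theta_j$, put $y_0=y+t$. For $l=0,\dots,B$, put

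$$
a_l=y_l-2^{-l}t,\qquad\beta_l=\min\big((a_l/\mu-t)_+,\,t\big),\qquad y_{l+1}=y_l-2^{-l}\beta_l.
$$

We say that $\mu$ *fails* if $\mu t<a_l<2\mu t$ at some test in some stage. Otherwise every $\beta_l$ is in $\{0,t\}$, and induction gives $0\le y_l\le(2^{1-l}+\mu)t$. Then $-1+\sum_l2^{-l}\beta_l/t$ is within $2^{1-B}$ of $y/t$, as required.

*Division.* Write $r_j=w/e$, where $w$ is an integer vector and $1\le e<2^E$ for a polynomial bound $E$ fixed in advance. Let $P=E+\lceil\log(2E/\rho)\rceil$, and write $2^P=ge+e'$ with integers $g$ and $0\le e'<e$. A circuit supplies the bits of $gw$ and the bits $\beta_0',\dots,\beta_{E-1}'$ of $e'$. Introduce the units

$$
o_l=\Big(t+\sum_{i=0}^{E-1}2^{i-P}o_i-2(t-\beta_l')\Big)_+,\qquad l=0,\dots,E-1.\tag{20}
$$

Their feedback matrix has norm at most $E2^{E-P}\le\rho/2$, so (20) has a unique solution. Put $y=t/(1-2^{-P}e')\in[t,2t]$. Substitution shows that the solution is $o_l=y$ if $\beta_l'=t$, and $o_l=0$ otherwise. The network therefore has access to $y=t+\sum_i2^{i-P}o_i$. Since $t_jr_j=2^{-P}gw\,y$, it obtains each term of (18) through (19). Thus it outputs $S(\theta)$ unless $\mu$ fails.

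*Choice of thresholds.* Up to and including the first failing test, $t$ and $2^Ba_l$ are integer linear forms in $\theta$. Their coefficients are bounded by $\Xi=2^{B+2}(2\Omega)^p$, independently of $\mu$. Let $X$ be the set of nonzero values $|\ell^T\theta|$ with integer $\ell$ and $\|\ell\|_\infty\le\Xi$, and let $\Upsilon=(p+1)!\,\Xi^p$.

The set $X$ is covered by $p$ intervals of the form $[x/\Upsilon,x]$. Otherwise, greedy selection gives $\ell_0,\dots,\ell_p$ with $0<|\ell_{i+1}^T\theta|<|\ell_i^T\theta|/\Upsilon$. These vectors satisfy a nontrivial integer relation with coefficients at most $p!\,\Xi^p$ in magnitude. When the relation is applied to $\theta$, its first nonzero term exceeds the sum of the others in magnitude, which is impossible.

Ratios of elements of $X$ thus lie in $p^2$ intervals, each with endpoint ratio $\Upsilon^2$. If $\mu$ fails, then $(2^B\mu,2^{B+1}\mu)$ meets one of them. Take

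$$
\mu_k=2^{-B}(2\Upsilon^2)^{-k},\qquad k=1,\dots,2p^2+1.
$$

Each of the $p^2$ intervals accounts for at most one failing $\mu_k$. We build one copy of the network for each $k$, and take componentwise medians by a sorting network. A majority of the copies output $S(\theta)$, so the result is $S(\theta)$ for every feasible $\theta$.

*Scaling.* The complete weight matrix $W$ is block lower triangular. Its diagonal blocks are zero or come from (20), so they have norm at most $\rho/2$. Multiply the variables of block $i$ by $\zeta^i$, where

$$
\zeta=\frac{\rho}{2\big(1+\sum_{k,l}|W_{kl}|\big)}.
$$

Activations commute with positive diagonal scaling. The diagonal blocks are unchanged, and the rest of the matrix now has norm at most $\rho/2$. We obtain a $\rho$-network without offsets. Its dimension, the bit length of its entries and its construction time are all polynomial in $s$. □
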